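# Perturbative Regularity of Optimal Transport for Strongly Accessible Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the Benamou-Brenier problem with quadratic control cost for a smooth control-affine system, with or without drift, on a closed manifold. The only assumption on the system is the strong accessibility rank condition. Abnormal minimizers are allowed, and the point-to-point cost may be discontinuous or infinite. We suppose that the initial density is uniformly close to a positive continuous density, and that the terminal density is uniformly close to the image of the latter under the drift. We first prove that the problem is feasible and has a unique solution, carried by a flow of bi-Hölder homeomorphisms. Every exponent below $1/r$, where $r$ is a bracket step of the system, is obtained for sufficiently close data, and exponents above $1/r$ can fail. We then prove that if the two densities are also smooth, the optimal feedback law is smooth, with no smallness assumption on their derivatives. Both results hold more generally near any smooth solution of the optimality system. We illustrate them on the Grushin system, the unicycle, and a system that is not locally controllable.**

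## I. INTRODUCTION

The Benamou-Brenier formulation [6] treats optimal transport as the design of a feedback law that steers one probability density to another at least cost. When the particles obey a control-affine system, it is a basic model for controlling a population of agents. Elamvazhuthi, Liu, Li and Osher [14] proved that such a transfer is possible if every point of the terminal support is reachable from every point of the initial support. Their feedback is only Borel measurable. They also derived, formally, an optimality system consisting of the continuity equation and a Hamilton-Jacobi-Bellman (HJB) equation, and based their algorithms on it. This leaves open when the optimal feedback is regular, and when that system has a classical solution.

For linear systems, the problem reduces to the Euclidean one [10], [18]. For nonlinear systems, Borel minimizers exist whenever the problem is feasible [13]. Optimal maps are known to exist under conditions on the cost or on the abnormal minimizers [1], [3], [15]. Under stronger conditions they are differentiable almost everywhere [4], [15] and stable in $L^2$ [17]. For driftless systems one can also steer smooth positive densities by smooth, but not optimal, feedback [9], [20].

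In the Riemannian case, optimal maps between smooth positive densities can be discontinuous [21]. A regularity theorem for all systems must therefore restrict the data. The perturbative theory goes back to Caffarelli [7], and was developed by Delanoë [12], De Philippis and Figalli [11], and Goldman and Otto [16]. It needs a cost that is at least $C^2$, with a nondegenerate mixed Hessian. A sub-Riemannian cost violates this on the diagonal. With a drift, the cost can be infinite arbitrarily close to the graph of the optimal map.

**Contributions:** We prove a perturbative regularity theorem for every smooth strongly accessible control-affine system on a closed manifold, with quadratic control cost. Take a positive continuous density and its image under the drift, or under the flow of any smooth solution of the HJB equation. For all measurable data uniformly close to this pair, the transport problem has a unique solution, given by bi-Hölder homeomorphisms (Theorem V.1). Feasibility is part of the conclusion, and the underlying system need not be controllable. If the data are also smooth, then so is the optimal feedback (Theorem V.2). To our knowledge, no such continuity or smoothness result was available for general systems, even without drift.

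We never differentiate the cost. Instead, we use the fact that subtracting a classical HJB solution, following its flow, and zooming in produces another control problem of the same type. We combine this with an improvement of flatness in the spirit of [7], [11], [25]. As in [16], the comparison is with a harmonic function, here for a hypoelliptic operator. The zoom adapts the coordinates of [5], [24]. Two further steps adapt De Giorgi's level set iteration and Minty's monotonicity argument.

Section II sets up the problem. Section III contains three estimates for the dual potentials, and Section IV proves the local regularity result. The main theorems are in Section V, and examples follow in Section VI.

## II. PROBLEM FORMULATION

Let $M$ be a closed connected manifold of dimension $d$. We fix a Riemannian metric to measure distances and volumes. Given smooth vector fields $g_0,\dots,g_n$ and $T>0$, consider

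$$\dot\gamma=g_0(\gamma)+\sum_{i=1}^n v_i(t)g_i(\gamma),\qquad v\in\mathcal H:=L^2(0,T;\mathbb R^n).\tag{II.1}$$

For probability densities $\rho_0,\rho_T$, the transport problem is

$$\inf_{\mu,u}\int_0^T\!\!\int_M\tfrac12|u(t,x)|^2\,d\mu_t(x)\,dt\tag{II.2}$$

over Borel feedback laws $u$ and narrowly continuous curves of probability measures that solve, weakly,

$$\partial_t\mu+\nabla\cdot\Big(\big(g_0+\sum_iu_ig_i\big)\mu\Big)=0,\qquad\mu_0=\rho_0,\quad\mu_T=\rho_T.\tag{II.3}$$

A *path* is a pair $(\gamma,v)$ solving (II.1). The cost $c(x,y)\in[0,\infty]$ is the least value of $\frac12\|v\|^2$ over paths from $x$ to $y$. By the superposition principle [2, Theorem 8.2.1], every solution of (II.3) of finite cost is the family of time marginals of a measure on paths with $v(t)=u(t,\gamma(t))$.

We assume throughout the strong accessibility rank condition:

**(A)** The Lie algebra generated by the fields $\mathrm{ad}_{g_0}^kg_i$, $k\ge0$, $1\le i\le n$, spans every tangent space.

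The HJB equation of the problem is

$$\partial_t\phi+g_0\phi+\tfrac12\sum_i(g_i\phi)^2=0.\tag{II.4}$$

Let $\phi$ be a smooth solution on $[0,T]\times M$, and let $\Phi_t$ be the flow of $g_0+\sum_i(g_i\phi)g_i$. One can always take $\phi=0$, in which case $\Phi_t$ is the flow of the drift. Put

$$X_{i,t}=\Phi_t^*g_i,\qquad X(w)=\int_0^T\sum_iw_i(t)X_{i,t}\,dt\quad(w\in\mathcal H).$$

A *bracket of length $\ell$* is an iterated Lie bracket of $\ell$ fields $X(w)$ with $\|w\|\le1$.

**Lemma II.1.** *There is an integer $r$ such that the brackets of length at most $r$ span every tangent space.*

*Proof.* Let $\mathcal D=\partial_t+g_0+\sum_i(g_i\phi)g_i$. Consider the $C^\infty([0,T]\times M)$-module spanned by the Lie algebra of the fields $\mathrm{ad}^k_{\mathcal D}g_i$. It is a Lie algebra, is invariant under $\mathrm{ad}_{\mathcal D}$, and contains each $(g_i\phi)g_i$. It is therefore invariant under $\mathrm{ad}_{\partial_t+g_0}$, and by (A) it spans $TM$. At $t=0$ we have $\mathrm{ad}^k_{\mathcal D}g_i=\partial_t^kX_{i,t}$, which is a $C^\infty$ limit of fields $X(w)$. Spanning is an open condition and $M$ is compact, so the claim follows. □

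We call the least such $r$ the *step of $\phi$*. For $g_0=0$ and $\phi=0$, it is the usual step of $g_1,\dots,g_n$.

The proofs use a larger class of *systems* $(X,Z,V)$, with dynamics and action

$$\dot\gamma=Z_t(\gamma)+X_t(\gamma)v,\qquad\mathcal A=\int_0^T\big(\tfrac12|v|^2+V_t(\gamma)\big)dt.$$

Here the matrix $X$ has columns $X_{i,t}$, and $X\in L^2_tC^k$ and $Z,V\in L^1_tC^k$ for every $k$. We write $B_s\subset\mathbb R^d$ and $D_s\subset\mathbb C^d$ for the balls of radius $s$ about $0$.

**Definition II.2.** *A **configuration** on open sets $\Omega'\subset\Omega$ consists of a system, continuous potentials $a,b$, densities $\rho_0,\rho_T$, and a measure $\Pi$ on paths in $\Omega$, with the following properties. Every path in $\Omega$ satisfies*

$$b(\gamma(T))-a(\gamma(0))\le\mathcal A(\gamma,v).\tag{II.5}$$

*The measure $\Pi$ is concentrated on **contact paths**, meaning those for which equality holds. Its initial and terminal marginals equal $\rho_0$ and $\rho_T$ on $\Omega'$.*

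Unless stated otherwise, $\Omega=\Omega'=M$, or $\Omega=B_1$ and $\Omega'=B_{1/2}$. Time reversal gives another configuration, with potentials $(-b,-a)$ and the densities exchanged.

A *frame* $(\Psi,E,\lambda)$ consists of functions $\Psi_t$ and embeddings $E_t$, both absolutely continuous in $t$, and a number $\lambda>0$. Substitute $\gamma=E_t(\tilde\gamma)$ and $v=\lambda\tilde v+X^\top\nabla\Psi$, and set

$$\begin{aligned}
\tilde X&=\lambda E_t^*X,\qquad \tilde Z=E_t^*(Z+XX^\top\nabla\Psi)-(DE_t)^{-1}\partial_tE_t,\\
\tilde V&=\lambda^{-2}\big(V-\partial_t\Psi-Z\cdot\nabla\Psi-\tfrac12|X^\top\nabla\Psi|^2\big)\circ E_t,\\
\tilde a&=\lambda^{-2}(a-\Psi_0)\circ E_0,\qquad\tilde b=\lambda^{-2}(b-\Psi_T)\circ E_T.
\end{aligned}\tag{II.6}$$

Expanding $|v|^2$ gives $\mathcal A=\lambda^2\tilde{\mathcal A}+\Psi_T(\gamma(T))-\Psi_0(\gamma(0))$. Thus (II.5) and its cases of equality are preserved. The densities are pulled back as measures by $E_0$ and $E_T$, and may be multiplied by a common constant. Frames can be composed.

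A frame is *exact* if $\tilde Z=0$ and $\tilde V=0$. The *tilt by a function $\psi$* is the exact frame with $\lambda=1$, $\Psi_0=\psi$ and $E_0=\mathrm{id}$. When $\psi,Z,V$ are small, the method of characteristics constructs it on a slightly smaller domain.

## III. ESTIMATES FOR THE POTENTIALS

In this section $Z=0$ and $V=0$. Let $U'\Subset U\Subset\Omega'$, allowing $U'=U=M$, and assume that the brackets of length at most $r$ span on $\overline U$. Constants depend on these sets, on $\|X\|_{L^2C^{r+2}}$, on a lower bound for the spanning determinants, and on positive upper and lower bounds for the densities.

Let $S_w$ be the time-$T$ flow of the open-loop control $w$. By (II.5),

$$b\le a,\qquad b\circ S_w\le a+\tfrac12\|w\|^2.\tag{III.1}$$

The first estimate is a Caccioppoli inequality.

**Lemma III.1.** *Let $0\le\eta\in C_c^\infty(U)$, and suppose that $U$ contains every contact path with an endpoint in $\operatorname{supp}\eta$. Then*

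$$0\le\int\eta^2(a-b)\rho_0\le\int\eta^2b\,(\rho_T-\rho_0)+C_\eta\int_U(a^2+b^2).$$

*Proof.* On a contact path, write $\eta_0,a_0$ for the initial values and $\eta_1,b_1$ for the terminal values. Then $b_1-a_0=\frac12\|v\|^2$ and $|\eta_1-\eta_0|\le C\|v\|$. If $\eta_1\ge\eta_0$, then

$$\eta_1^2b_1-\eta_0^2a_0=\tfrac12\eta_1^2\|v\|^2+(\eta_1^2-\eta_0^2)a_0\ge\tfrac12\eta_1^2\|v\|^2-2C\eta_1\|v\||a_0|\ge-2C^2a_0^2.$$

If $\eta_0>\eta_1$, the same quantity equals $\frac12\eta_0^2\|v\|^2+(\eta_1^2-\eta_0^2)b_1\ge-2C^2b_1^2$. Integrate against $\Pi$. □

Next, we show that small open-loop flows control small translations.

**Lemma III.2.** *There are $c,s_0,C>0$ such that, for $s\le s_0$, every integer $N\ge1$ and every bounded Borel function $h$,*

$$\int_{U'}\frac1{|B(x,cs^r)|}\int_{B(x,cs^r)}|h(y)-h(x)|\,dy\,dx\le CN\sup_{\|w\|\le s/N}\|h\circ S_w-h\|_{L^1(U)}.\tag{III.2}$$

*Proof.* By a covering argument, we may work in a chart where brackets $Q_1,\dots,Q_d$ of length at most $r$ form a basis. For $\|w\|\le1$, the map $G_w(\tau)=(S_{\tau w/N})^N$ is the flow of a field that is linear in $\tau$, with $L^1_tC^{r+2}$ norm independent of $N$. Hence $G_w$ is uniformly $C^{r+2}$ in $(\tau,x)$, and $G_w(\tau)=\mathrm{id}+\tau X(w)+O(\tau^2)$.

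To a bracket $Q$ of length $\ell\le r$, associate the corresponding iterated group commutator of these maps, with parameters $\tau_1,\dots,\tau_\ell$. It is the identity when any parameter vanishes. It therefore equals $\mathrm{id}+\tau_1\cdots\tau_\ell R(\tau,\cdot)$, with $R$ bounded in $C^2$. The commutator formula [22] gives $R(0,\cdot)=\pm Q$.

Set $\tau_1=\dots=\tau_{\ell-1}=s$ and $\tau_\ell=zs^{1-\ell}$, where $|z|\le s^r$. The derivative in $z$ is then $\pm Q+O(s)$. Composing the maps for $Q_1,\dots,Q_d$ gives maps $W_z$, $z\in[-s^r,s^r]^d$, with

$$D_zW_z(x)=(\pm Q_1(x),\dots,\pm Q_d(x))+O(s).$$

Thus $z\mapsto W_z(x)$ covers $B(x,cs^r)$ with bounded Jacobian. The left side of (III.2) is therefore at most $C\sup_z\|h\circ W_z-h\|_{L^1(U')}$.

Finally, $W_z$ is a product of at most $CN$ maps $S_w^{\pm1}$ with $\|w\|\le s/N$. All partial products are $O(s)$-close to the identity in $C^1$. A telescoping sum gives (III.2). □

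This yields a maximum principle. The **idea of the proof** is that a superlevel set of $b$ expands under the flows $S_w^{-1}$, and the mass of the expanded set must be sent into a slightly lower superlevel set.

**Lemma III.3.** *Suppose that $|\log(\rho_T/\rho_0)|\le\varepsilon$, with $\varepsilon$ sufficiently small.*

*(i) If $U=M$ and $\rho_0,\rho_T$ are probability densities, then $\max a-\min b\le C\varepsilon$. The constants are unchanged if further control fields are added.*

*(ii) Suppose that $a\le0$ on $U\setminus U'$, and that contact paths starting in $U'$ stay in $U$. If $\omega=|\{b>0\}\cap U|$ is sufficiently small, then $a\le C\varepsilon\omega^{2/(rd)}$ on $U$.*

*Proof.* Let $A$ be a set with $\rho_T(A)\le2/3$ in case (i), or a subset of $U'$ of small measure in case (ii). Take $s=\min(s_0,C|A|^{1/(rd)})$ with $C$ large. For $h=1_A$, the left side of (III.2) is at least $c|A|$. For small $A$, this holds because the balls have volume at least $2|A|$. For the remaining sets in (i), it follows by chaining overlapping balls in the connected manifold $M$. Hence

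$$\sup_{\|w\|\le s/N}|S_w^{-1}A\,\triangle\,A|\ge c|A|/N.$$

The first-order terms in the Jacobians of $S_w^{-1}$ and $S_{-w}^{-1}$ cancel, so $|S_w^{-1}A|+|S_{-w}^{-1}A|\ge(2-C\|w\|^2)|A|$. Consequently

$$|S_w^{-1}A\,\triangle\,A|\le2|S_w^{-1}A\setminus A|+|S_{-w}^{-1}A\setminus A|+C\|w\|^2|A|.$$

For large $N$, some $w$ with $\|w\|\le s/N$ therefore satisfies $|S_w^{-1}A\setminus A|\ge c|A|/N$. Choose $N=\lfloor c'/\varepsilon\rfloor$ with $c'$ small. We obtain

$$\rho_0(A\cup S_w^{-1}A)\ge(1+\varepsilon)\rho_T(A),\qquad\|w\|^2\le C\varepsilon^2\rho_T(A)^{2/(rd)}.\tag{III.3}$$

Put $f(\xi)=\rho_T(\{b>\xi\}\cap U)$, considering only $\xi\ge0$ in case (ii). Since $b(\gamma(T))\ge a(\gamma(0))$ on contact paths,

$$\rho_0(\{a>\xi\}\cap U)\le f(\xi).\tag{III.4}$$

Start from any $\xi_0$ with $f(\xi_0)>0$, and set $\xi_{j+1}=\xi_j-C\varepsilon^2f(\xi_j)^{2/(rd)}$. Apply (III.3) to $A=\{b>\xi_j\}\cap U$. By (III.1), $a>\xi_{j+1}$ on $A\cup S_w^{-1}A$. Thus (III.4) gives $f(\xi_{j+1})\ge(1+\varepsilon)f(\xi_j)$. This continues while $f(\xi_j)\le2/3$ in case (i), and while $\xi_{j+1}\ge0$ in case (ii). The process stops after finitely many steps, and the decrements are dominated by a geometric series.

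In case (ii), summing the series gives $\xi_0\le C\varepsilon f(0)^{2/(rd)}$. This bounds $b$, and (III.4) then bounds $a$.

In case (i), we get $\rho_T(\{b>\max b-C\varepsilon\})>2/3$. By time reversal, $\rho_0(\{a<\min a+C\varepsilon\})>2/3$. These sets intersect and $b\le a$, so $\max b-\min a\le2C\varepsilon$. By (III.4) and its reversal, $\max a\le\max b$ and $\min b\ge\min a$. The argument uses only (III.1) and (III.4), which persist when control fields are added. □

## IV. IMPROVEMENT OF FLATNESS

A tilt loses derivatives of the vector fields, and we will need infinitely many tilts. We therefore compute all frames from an analytic model, and treat its difference from the true system as an error. The integer $r$ is fixed, and all holomorphic objects are real on real points.

### A. Models and Rescaling

**Definition IV.1.** *A **model of class $K$** is a pair $(Y,m)$. Here $Y$ is a holomorphic map from $D_2$ to the linear operators $\mathcal H\to\mathbb C^d$, and $\log m$ is holomorphic on $D_2$. Both $Y$ and $\log m$ are bounded by $K$. Moreover, some $d$ brackets of $Y$ of length at most $r$ have determinant of modulus at least $1/K$ at $0$.*

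*A configuration on $B_1$ is **$(\varepsilon,\kappa)$-flat** for this model if $\rho_0=me^p$ and $\rho_T=me^{F+q}$, with $F$ holomorphic on $D_2$, if $|a|,|b|,|F|\le\varepsilon$, and if the error*

$$e:=\|X-Y\|_{L^2C^{r+4}}+\|Z\|_{L^1C^{r+4}}+\|V\|_{L^1C^{r+4}}+\|p\|_\infty+\|q\|_\infty$$

*is at most $\kappa\varepsilon$.*

By Cauchy's formula, $Y$ is represented by fields $Y_{i,t}$ that are bounded in $L^2_tC^k(D_s)$ for all $k$ and $s<2$. Contact paths of a flat configuration have diameter $O(\sqrt\varepsilon)$.

The next lemma is the nilpotent approximation [5], normalized by the maximal determinant rule of [24]. What matters is that $K_*$ does not depend on the model.

**Lemma IV.2.** *There is $K_*=K_*(d,r)\ge2$ with the following property. For any model and all small $\theta>0$, there is an injective holomorphic map $\mathcal E_\theta$ on $D_3$ with*

$$\mathcal E_\theta(0)=0,\qquad\|D\mathcal E_\theta\|\le C\theta,\qquad\|(D\mathcal E_\theta)^{-1}\|\le C\theta^{-r}.$$

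*On $D_3$ we have $\|\theta\mathcal E_\theta^*Y\|\le K_*/2$ and, after multiplying the density by a constant, $|\log\mathcal E_\theta^*m|\le1/2$. Some $d$ brackets of $\theta\mathcal E_\theta^*Y$ of length at most $r$ have determinant $1$ at $0$. The constant $C$ and the range of $\theta$ depend on the model.*

*Proof.* Let $\mathcal V_\ell$ be the span at $0$ of the brackets of length at most $\ell$. Form a list $\ell_1\le\dots\le\ell_d$ in which $\ell$ occurs $\dim(\mathcal V_\ell/\mathcal V_{\ell-1})$ times. Choose brackets $Q_j$ of length $\ell_j$ whose determinant at $0$ has at least half the supremal modulus. For a bracket $Q$ of length $\ell$, write $Q(0)=\sum c_jQ_j(0)$. Then $c_j=0$ if $\ell_j>\ell$, and Cramer's rule gives $|c_j|\le2$ if $\ell_j=\ell$.

Set $W=\sum_j\theta^{\ell_j}z_jQ_j$ and $\mathcal E_\theta(z)=e^W(0)$. This is a fixed local biholomorphism composed with a dilation. The assertions on injectivity, on the derivatives and on $m$ follow. The brackets $\theta^{\ell_j}\mathcal E_\theta^*Q_j$ form the standard basis at $0$.

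The formula for the differential of the exponential map gives $\theta\mathcal E_\theta^*Y(w)=\mathsf A^{-1}\mathsf B$, where

$$\mathsf Ae_j=\sum_{i\ge0}\frac{(\mathrm{ad}\,W)^i\,\theta^{\ell_j}Q_j}{(i+1)!}(0),\qquad\mathsf B=\sum_{i\ge0}\frac{(\mathrm{ad}\,W)^i\,\theta Y(w)}{i!}(0).$$

Express these vectors in the basis $\theta^{\ell_j}Q_j(0)$. The terms of length greater than $r$ contribute $O(\theta)$ in total. A bracket of length $\ell\le r$ has components $\theta^{\ell-\ell_j}c_j$, and only those with $\ell_j=\ell$ survive as $\theta\to0$. Hence, up to $O(\theta)$, both $\mathsf A$ and $\mathsf B$ are polynomials in $z$ whose degrees and coefficients are bounded in terms of $d,r$, and $\mathsf A$ is unipotent triangular. This bounds $\mathsf A^{-1}\mathsf B$ on $D_3$ in terms of $d,r$, uniformly for $\|w\|\le1$. □

### B. Harmonic Approximation

To a model we associate the operator

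$$Lh=m^{-1}\nabla\cdot(mYY^\top\nabla h).$$

We use the theorem of Oleinik and Radkevich [19, Section 22.2]: if the rows of a smooth symmetric nonnegative matrix $A$ are bracket generating, then $\nabla\cdot(A\nabla\,\cdot\,)+f$ is hypoelliptic for every smooth real function $f$.

At each real point, the rows of $mYY^\top$ span the same space as the fields $Y(w)$. By Nagano's theorem [23], the Lie algebra of these analytic rows has an integral manifold through $0$. The fields $Y(w)$ are tangent to it, so it is open. Thus $L$ and $1-\tau L$, for $\tau>0$, are hypoelliptic near $0$.

**Proposition IV.3.** *Consider $(\varepsilon_j,\kappa_j)$-flat configurations for models of class $K$, with $\varepsilon_j,\kappa_j\to0$. Along a subsequence, and up to isometries of the control space, the models converge locally uniformly to a model $(Y,m)$, and $F_j/\varepsilon_j\to F$. Moreover, $a_j/\varepsilon_j$ and $b_j/\varepsilon_j$ converge uniformly near $0$ to the same smooth solution $h$ of $Lh+F=0$.*

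*Proof.* The Taylor coefficients of the components of $Y_j$ are vectors in $\mathcal H$. List them in a fixed order. The Gram-Schmidt process gives an isometry $I_j:\mathcal H\to\mathcal H$ whose range contains them all, such that $I_j^*$ sends the $i$-th one into the span of the first $i$ vectors of a fixed basis. Along a subsequence, every coefficient of $Y_jI_j$ converges in norm. Hence $Y_jI_j\to Y$ locally uniformly, and $Y_j=Y_jI_jI_j^*$. Montel's theorem gives $m$ and $F$. The determinant bound passes to the limit by weak compactness of the controls.

Fix a ball $U\Subset B_{1/4}$ about $0$ on whose closure the brackets span and $L$ is hypoelliptic. We will shrink it finitely many times, and we drop the index $j$.

For a polynomial $\psi$, tilt the configuration by $\varepsilon\psi$. On $B_{3/4}$, the characteristic equations give $\Psi_t=\varepsilon\psi+o(\varepsilon)$ and $E_t=\mathrm{id}+O(\varepsilon)$ in $C^{r+3}$. Section III therefore applies to the tilted configurations, with $\Omega=B_{3/4}$, $\Omega'=B_{1/3}$ and uniform constants. By (II.6) and Liouville's formula,

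$$\tilde a=a-\varepsilon\psi,\qquad\tilde b=b\circ E_T-\varepsilon\psi+o(\varepsilon),\qquad\log\frac{\tilde\rho_T}{\tilde\rho_0}=\varepsilon(L\psi+F)+o(\varepsilon).\tag{IV.1}$$

*Step 1. Compactness.* Take $\psi=0$. Lemma III.1 gives $\int_U(\tilde a-\tilde b)\le C\varepsilon^2$. Let $\|w\|\le\varepsilon$. By (III.1), the positive part of $\tilde b\circ S_w-\tilde b$ has integral $O(\varepsilon^2)$. A change of variables gives $\int\eta(\tilde b\circ S_w-\tilde b)=O(\varepsilon^2)$ for any cutoff $\eta$. Hence $\|\tilde b\circ S_w-\tilde b\|_{L^1}\le C\varepsilon^2$ on a smaller ball.

Apply Lemma III.2 with $N=\lceil s/\varepsilon\rceil$. It shows that $\tilde b/\varepsilon$ is within $C(s+\varepsilon)$, in $L^1$, of its average over balls of radius $cs^r$. For fixed $s$, these averages are bounded and equi-Lipschitz. A subsequence of $\tilde b/\varepsilon$ therefore converges in $L^1(U)$ to some $h$ with $|h|\le1$. Since $E_T\to\mathrm{id}$ in $C^1$, it follows that for every $\psi$ both $\tilde a/\varepsilon$ and $\tilde b/\varepsilon$ converge to $h-\psi$ in $L^2(U)$.

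*Step 2. The limit equation.* Divide the inequality of Lemma III.1 by $\varepsilon^2$ and use (IV.1). In the limit,

$$0\le\int\eta^2(h-\psi)(L\psi+F)\,m+C_\eta\int_U(h-\psi)^2,\tag{IV.2}$$

where $C_\eta$ is independent of $\psi$. The last integral can be restricted to any neighborhood of $\operatorname{supp}\eta$. By approximation, (IV.2) thus holds for all $\psi\in C^\infty(U)\cap L^2(U)$.

Realize $L$ as the Friedrichs extension from $C_c^\infty(U)$ in $L^2(U,m)$, and put $h_\tau=(1-\tau L)^{-1}h$. For $f\in C_c^\infty(U)$, the function $(1-\tau L)^{-1}f$ is smooth. Letting $f\to h$ in $L^2$, we may therefore use $\psi=h_\tau+s\zeta$ in (IV.2), for $s\in\mathbb R$ and $\zeta\in C_c^\infty(U)$. Choose $\eta=1$ on $\operatorname{supp}\zeta$. We have $(h-h_\tau)Lh_\tau=-\tau(Lh_\tau)^2\le0$, and $h_\tau\to h$ in $L^2$ as $\tau\to0$. Therefore

$$0\le-s\int(hL\zeta+F\zeta)\,m+O(s^2).$$

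Since $s$ has either sign, $Lh+F=0$ in distributions. By hypoellipticity, $h$ is smooth.

*Step 3. Uniform convergence.* Shrink $U$ so that $h$ is smooth on $\overline U$. Fix concentric balls $U''\Subset U'\Subset U$ and $\tau>0$. Choose a polynomial $\psi$ with $\psi>h$ on $\overline U$, $\psi<h+\tau$ on $U''$, and $\psi>2$ on $U\setminus U'$. Then $\tilde a<0$ on $U\setminus U'$, and $|\{\tilde b>0\}\cap U|\to0$ by Step 1. Lemma III.3(ii), with $C_\psi\varepsilon$ in place of $\varepsilon$, gives $\tilde b\le\tilde a\le o(\varepsilon)$. Hence $a,b\le\varepsilon(h+\tau)+o(\varepsilon)$ on compact subsets of $U''$. The lower bound follows by choosing $\psi$ below $h$ and applying the lemma after time reversal. □

### C. The Iteration

Fix an integer $\beta\ge1$ and $\sigma\in(0,1/2]$.

**Proposition IV.4.** *Given $K$, there are $\varepsilon_*,\kappa,\theta_*>0$ with the following property. Every $(\varepsilon,\kappa)$-flat configuration for a model of class $K$, with $\varepsilon\le\varepsilon_*$, has a frame $(\Psi,E,\theta)$ with $\theta_*\le\theta\le1/2$ such that:*

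*(a) $E_t:D_2\to D_{1/2}$ is injective and holomorphic, $E_0(0)=0$, $\|DE_t\|\le\theta^{1-\sigma}$, and $\|(DE_t)^{-1}\|\le\theta^{-r-\sigma}$.*

*(b) $\Psi_t$ is holomorphic on $D_1$. Both $|\Psi_t|$ and $|\log(E_t^*m/E_0^*m)|$ are at most $\varepsilon/\theta_*$.*

*(c) The frame is exact for $(Y,0,0)$, and it turns the model into one of class $K_*$.*

*(d) A contact path that is in $E_t(B_{1/2})$ at one time $t$ is in $E_s(B_1)$ at every time $s$.*

*(e) The new $a,b,F$ are bounded by $\theta^\beta\varepsilon$, where the new $p,q$ are $p\circ E_0$ and $q\circ E_T$.*

By (d), restricting $\Pi$ to the paths that stay in $E_s(B_1)$ gives a new configuration on $B_1$.

*Proof.* If the statement fails, it fails for $\varepsilon_*=\kappa=\theta_*=1/j$, for every $j$. Apply Proposition IV.3 to the resulting sequence. Let $\psi$ be the Taylor polynomial of $h$ of degree $\beta+2$ at $0$. Then $|h-\psi|\le C|x|^{\beta+3}$. The holomorphic function $L\psi+F$ equals $L(\psi-h)$ on real points, so it is $O(|z|^{\beta+1})$.

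Let $(\Psi,P,1)$ be the tilt of the $j$-th model system by $\varepsilon_j\psi$. It is holomorphic on $D_1$, where

$$\Psi_t=\varepsilon_j\psi+O(\varepsilon_j^2),\qquad P_t=\mathrm{id}+O(\varepsilon_j).$$

Put $E_t=P_t\circ\mathcal E_\theta$, where $\mathcal E_\theta$ is given by Lemma IV.2 for the limit model. The new $F$ is

$$\big(F_j\circ P_T+\log(P_T^*m_j/m_j)\big)\circ\mathcal E_\theta=\varepsilon_j(F+L\psi)\circ\mathcal E_\theta+o(\varepsilon_j).$$

Since $\mathcal E_\theta(D_3)\subset D_{C\theta}$, the new $a,b,F$ are bounded by $\varepsilon_j(C\theta^{\beta+1}+o(1))$.

Fix $\theta$ small, depending on the limit, and then take $j$ large. Properties (a), (b) and (e) follow. Property (c) follows from the convergence of the models and the slack in Lemma IV.2. Property (d) holds because the diameters of contact paths tend to zero. This is a contradiction. □

We decrease $\varepsilon_*$ so that $\varepsilon_*\le\theta_*$ and contact paths have diameter less than $1/4$. We can now prove the local regularity theorem.

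**Theorem IV.5.** *Let $K\ge K_*$, $k=2\beta+4r+8$ and $\alpha=(1-\sigma)/(r+\sigma)$. There are $\delta_0,C>0$ with the following property. Consider a configuration on $B_1$ with $Z=0$ and $V=0$, and a model of class $K$. In the notation of Definition IV.1, suppose that*

$$|a|,\ |b|,\ |F|,\ |p|,\ |q|,\ \|X-Y\|_{L^2C^k}\le\delta_0.$$

*Let $\gamma$ be a contact path with $\gamma(0)=0$.*

*(i) We have $|a(x)-a(0)|\le C|x|^\alpha$. For every contact path $\gamma'$ and every $t$,*

$$\sup_s|\gamma'(s)-\gamma(s)|\le C|\gamma'(t)-\gamma(t)|^\alpha.$$

*(ii) Suppose also that $\|p\|_{C^k},\|q\|_{C^k}\le\delta_0$ and $(l+1)(r+1)\le\beta$. Then $|a(x)-P(x)|\le C|x|^{l+1}$ for a polynomial $P$ of degree at most $l$ with coefficients bounded by $C$.*

*Proof. Step 1. Preparation.* Add to $Y_t$ the Taylor polynomial of $X_t-Y_t$ of degree $k-1$ at $\gamma(t)$. Now $R=X-Y$ vanishes to order $k$ along $\gamma$, and $\|R\|_{L^2C^k}\le C\delta_0$. If $p,q$ are continuous, absorb $p(0)$ and $q(\gamma(T))$ into $m$ and $F$. In case (ii), absorb instead their Taylor polynomials of degree $k-1$ at these points. For small $\delta_0$, the model has class $2K$ and the configuration is $(\varepsilon_*,\kappa)$-flat, with the constants of Proposition IV.4 for $2K$. Put $\varepsilon_0=\varepsilon_*$.

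*Step 2. Induction.* Suppose that Proposition IV.4 has been applied $j$ times. Let $(\Psi^j,E^j,\lambda_j)$ be the composite frame, so that $\lambda_j=\theta_0\cdots\theta_{j-1}$. On $D_2$,

$$\|DE^j_t\|\le\lambda_j^{1-\sigma},\qquad\|(DE_t^j)^{-1}\|\le\lambda_j^{-r-\sigma},\qquad|\Psi^j_t\circ E^j_t|\le\sum_i\lambda_i^2\le2.\tag{IV.3}$$

The sets $E^j_t(B_{1/2})$ are nested, so property (d) holds for $E^j$. Since $E^j_0(0)=\gamma(0)$, we have $\gamma(t)\in E^j_t(B_{1/4})$.

The frame is exact for the model. By (II.6), the errors in $X$, $Z$ and $V$ in this frame are

$$\lambda_j(E^j)^*R,\qquad(E^j)^*\big((XX^\top-YY^\top)\nabla\Psi^j\big),\qquad\frac{|Y^\top\nabla\Psi^j|^2-|X^\top\nabla\Psi^j|^2}{2\lambda_j^2}\circ E^j.$$

Each contains a factor $R\circ E^j$. By Cauchy's estimates, all derivatives of $E^j$ on $B_1$ are $O(\lambda_j^{1/2})$. The chain rule and the vanishing of $R$ along $\gamma$ then give, for every $i$,

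$$\|R\circ E^j\|_{L^2C^i}\le C_i\|R\|_{L^2C^{\max(i,k)}}\lambda_j^{k/2}.$$

By (IV.3), the holomorphic factors $(DE^j)^{-1}$ and $(\nabla\Psi^j)\circ E^j$ are $O(\lambda_j^{-r-1})$ in every $C^i(B_1)$. Since $k/2-2r-4=\beta$, the three errors are $O(\lambda_j^\beta)$ in every $C^i$ norm, and at most $C\delta_0\lambda_j^\beta$ for $i=r+4$.

The remaining errors are $p\circ E_0^j$ and $q\circ E^j_T$. They are always at most $C\delta_0$. They tend to zero if $p,q$ are continuous, and are at most $C\delta_0\lambda_j^\beta$ in case (ii). Let $e_j$ be the total error and put

$$\varepsilon_j=\max(\theta_{j-1}^\beta\varepsilon_{j-1},\,e_j/\kappa).$$

For small $\delta_0$ we have $\varepsilon_j\le\varepsilon_*$. The new configuration is $(\varepsilon_j,\kappa)$-flat, so the induction continues. Moreover,

$$\varepsilon_j\to0\ \text{ if }p,q\text{ are continuous},\qquad\varepsilon_j=\varepsilon_*\lambda_j^\beta\ \text{ in case (ii)}.\tag{IV.4}$$

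*Step 3. Proof of (i).* By (IV.3), $E^j_t(B_{1/2})$ contains the ball of radius $\lambda_j^{r+\sigma}/4$ about $\gamma(t)$. If $\gamma'(t)$ is in this ball, then (d) gives $\sup_s|\gamma'(s)-\gamma(s)|\le2\lambda_j^{1-\sigma}$. Since $\lambda_{j+1}\ge\theta_*\lambda_j$, the estimate for paths follows.

Put $\psi_i=\Psi_0^{i+1}-\Psi_0^i$. By (b), $\psi_i\circ E_0^i$ is holomorphic on $D_1$ and bounded by $C\varepsilon_i\lambda_i^2$. On $E^j_0(B_1)$,

$$\Big|a-\sum_{i<j}\psi_i\Big|\le\varepsilon_j\lambda_j^2.\tag{IV.5}$$

The oscillation of $\psi_i$ on this set is at most $C\lambda_i^2(\lambda_j/\lambda_i)^{1-\sigma}$. Hence the oscillation of $a$ there is at most $C\lambda_j^{1-\sigma}$, which proves (i).

*Step 4. Proof of (ii).* Put $\varrho_i=\lambda_i^{r+1}$. By (IV.4), $\psi_i$ is holomorphic on $D_{\varrho_i}$ and bounded there by $C\lambda_i^2\varrho_i^{l+1}$. Let $P_i$ be its Taylor polynomial of degree $l$. By Cauchy's estimates, $P=\sum_iP_i$ converges. Given small $x\ne0$, take the largest $j$ with $|x|\le\varrho_j/2$. Then $|\psi_i(x)-P_i(x)|\le C\lambda_i^2|x|^{l+1}$ for $i<j$, and $|P_i(x)|\le C\lambda_i^2\varrho_j^{l+1}$ for $i\ge j$. Together with (IV.5) and $\varrho_j\le C|x|$, this proves (ii). □

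We record one more consequence. In case (ii) the $\varepsilon_j$ are summable, so (b) shows that $(E_t^j)^*m$ and $(E^j_0)^*m$ are comparable, uniformly in $j$. The latter is a constant multiple of the $j$-th model density. Hence

$$|E^j_t(B_{1/4})|\ge c\,|E^j_0(B_{1/2})|.\tag{IV.6}$$

## V. CONTROLLABILITY AND REGULARITY

We now return to problem (II.2). The first result requires no continuity of the two data.

**Theorem V.1.** *Assume (A). Let $\phi$ be a smooth solution of (II.4) on $[0,T]\times M$, for instance $\phi=0$, with flow $\Phi_t$ and step $r$. Let $\rho$ be a positive continuous probability density, and let $0<\alpha<1/r$. There is $\delta>0$ such that the following holds for all Borel probability densities with*

$$\Big|\log\frac{\rho_0}{\rho}\Big|\le\delta,\qquad\Big|\log\frac{\rho_T}{(\Phi_T)_\#\rho}\Big|\le\delta.\tag{V.1}$$

*Problem (II.2) has finite value and a unique minimizer $(\mu,u)$, with $u$ determined $d\mu_t\,dt$-almost everywhere. There are homeomorphisms $\Gamma_t$ of $M$, with $\Gamma_0=\mathrm{id}$, such that $\mu_t=(\Gamma_t)_\#\rho_0$ and every curve $t\mapsto\Gamma_t(x)$ solves the closed-loop equation. The maps $\Gamma_t$ and $\Gamma_t^{-1}$ are $\alpha$-Hölder, uniformly in $t$ and in the data. The graph of $\Gamma_T$ carries the unique optimal coupling for the cost $c$.*

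*Proof.* Pass to the exact frame $(\phi,\Phi,1)$. Then $Z=0$, $V=0$, and both densities are close to $\rho$ in the sense of (V.1). Choose $\sigma$ with $(1-\sigma)/(r+\sigma)\ge\alpha$. Take $k,\delta_0$ from Theorem IV.5 with $\beta=1$ and $K=K_*$.

*Step 1. Charts.* Near a point $x_0$, choose coordinates in which the volume is Lebesgue measure. Let $Y$ be the Taylor polynomial of $X$ of degree $r$ at $x_0$. Then $(Y,1)$ is a model, and we apply Lemma IV.2 to it. In the frame $(0,\mathcal E_\theta,\theta)$, the difference $X-Y$ is $O(\theta^2)$ in $L^2C^k(B_2)$. Fix $\theta$ so small that this norm and the oscillation of $\log\rho$ are below $\delta_0/2$.

By the slack in Lemma IV.2, the model keeps class $K_*$ after a small translation of the origin. By compactness, every point of $M$ is the center of such a chart, and all these charts are translates of finitely many.

*Step 2. Existence.* Add control fields $\nu f_1,\dots,\nu f_N$, where the $f_i$ are smooth and span $TM$, and $\nu>0$. The enlarged system is fully actuated, so its cost is finite and continuous. Kantorovich duality [26, Theorem 5.10] and a measurable choice of minimizing paths give a configuration $(a_\nu,b_\nu,\Pi_\nu)$ on $M$.

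By Lemma III.3(i), we may subtract a constant so that $|a_\nu|,|b_\nu|\le C\delta$, uniformly in $\nu$. Contact paths then have controls and diameters of size $O(\sqrt\delta)$. They form a compact set when controls carry the weak topology. Their starting points are dense, so one starts at every point.

For small $\delta$ and $\nu$, Theorem IV.5 applies in every chart of Step 1, with $F=0$ and the added fields counted in $X-Y$. Thus the $a_\nu$ are equicontinuous. By time reversal, so are the $b_\nu$.

Let $\nu\to0$ along a subsequence. The potentials converge uniformly to functions $a,b$ satisfying (II.5) for the system without added fields. The $\Pi_\nu$ converge narrowly as measures on initial points and bounded controls, with the weak topology. Trajectories depend continuously on these variables and on $\nu$, so the limit $\Pi$ has the required marginals. By lower semicontinuity, $b(\gamma(T))-a(\gamma(0))\ge\frac12\|v\|^2$ on its support. By (II.5), the added control components vanish and these paths are contact paths. Hence $(a,b,\Pi)$ is a configuration.

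*Step 3. Regularity and uniqueness.* Apply Theorem IV.5(i) to this configuration at every point. Exactly one contact trajectory $t\mapsto\Gamma_t(x)$ starts at each $x$. Each $\Gamma_t$ is injective, and both it and its inverse satisfy the Hölder bound. By invariance of domain, $\Gamma_t$ is a homeomorphism of $M$.

Return to the original frame. The control of a contact path is the unique control of least norm that produces its trajectory. Define $u(t,y)$ as the least-norm solution of

$$g_0(y)+\sum_iu_ig_i(y)=(\partial_t\Gamma_t)(\Gamma_t^{-1}(y))$$

where this makes sense, and as zero elsewhere. This is a Borel feedback, and it solves (II.3) with $\mu_t=(\Gamma_t)_\#\rho_0$.

Integrating (II.5) shows that any measure on paths with the given marginals has action at least $\int b\rho_T-\int a\rho_0$. Equality holds exactly when it is concentrated on contact paths. The superposition principle now gives optimality and uniqueness in (II.2). The same argument applies to couplings, because a finite value $c(x,y)$ is attained by a path. □

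The next result needs no further reduction of $\delta$. In particular, the derivatives of the data can be arbitrarily large.

**Theorem V.2.** *In Theorem V.1, suppose also that $\rho_0$ and $\rho_T$ are smooth. Then $\Gamma_t$ is a smooth family of diffeomorphisms, and $\mu_t$ has a smooth positive density. There is a smooth solution $\hat\phi$ of (II.4) on $[0,T]\times M$ such that $u_i=g_i\hat\phi$ is the optimal feedback.*

*Proof.* Fix $l$. At each $x_0\in M$, run the iteration of Theorem IV.5 with $\beta=1$, as in the previous proof. By (IV.4), $\varepsilon_j\to0$. The errors in $X,Z,V$ tend to zero in every $C^i$ norm. So do $p\circ E_0^j$ and $q\circ E^j_T$, since $p(0)=q(\gamma(T))=0$ and all derivatives of $E^j$ tend to zero. These limits are uniform in $x_0$.

For large $j$, tilt by $\psi=0$ to remove $Z$ and $V$, and dilate $B_{1/2}$ to $B_1$. The result satisfies the hypotheses of Theorem IV.5(ii) with $K=2K_*$ and $\beta=(l+1)(r+1)$. One value of $j$ works for all $x_0$, and the frames used so far are uniformly bounded. Thus $a$ has a polynomial expansion of order $l$ at every point, with uniformly bounded coefficients and remainder $O(|x-x_0|^{l+1})$. By the converse of Taylor's theorem [8], $a\in C^l$. Since $l$ is arbitrary, $a$ is smooth. By time reversal, so is $b$.

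A contact path minimizes $a(\gamma(0))+\mathcal A-b(\gamma(T))$ with both endpoints free. Its first variation shows that it is the projection of the Hamiltonian trajectory of (II.4) with initial covector $da(\gamma(0))$. Hence $\Gamma$ is smooth on $[0,T]\times M$.

It remains to show that $D\Gamma_t(x_0)$ is invertible. Work in the coordinates in which Theorem IV.5(ii) was just applied, and let $E^j$ denote the frames of that iteration. A contact path that is in $E^j_t(B_{1/4})$ at time $t$ starts in $E_0^j(B_{1/2})$. Since $\Gamma_t$ is onto,

$$E^j_t(B_{1/4})\subset\Gamma_t\big(E_0^j(B_{1/2})\big).$$

The sets $E_0^j(B_{1/2})$ shrink to $x_0$, so (IV.6) gives $\det D\Gamma_t(x_0)\ne0$. Each $\Gamma_t$ is therefore a diffeomorphism. The method of characteristics then gives a smooth solution $\hat\phi$ with $\hat\phi(0,\cdot)=a$, whose feedback generates $\Gamma_t$. □

Combining the two theorems gives the following stability statement.

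**Corollary V.3.** *Assume (A). Among pairs of smooth positive probability densities, consider those joined by a smooth solution of (II.3) and (II.4) with $u_i=g_i\phi$. This set is open in the uniform topology, and it contains every pair $(\rho,(e^{Tg_0})_\#\rho)$.*

## VI. EXAMPLES

In all the examples we take $\phi=0$.

### A. Grushin and Unicycle Models

Consider periodic versions of the two systems computed in [14]. The Grushin system on $\mathbb T^2$ has $g_1=\partial_1$ and $g_2=\sin(2\pi x_1)\partial_2$. The unicycle on $S^1\times\mathbb T^2$ has $g_1=\partial_\vartheta$ and $g_2=\cos\vartheta\,\partial_1+\sin\vartheta\,\partial_2$. Both are driftless with $r=2$. For smooth data satisfying (V.1), the optimal feedback is smooth everywhere, including on the singular lines of the Grushin system.

### B. A System That Is Not Locally Controllable

On $(\mathbb R/2\pi\mathbb Z)^2$, with $T<\pi$, consider

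$$\dot x_1=v,\qquad\dot x_2=1-\cos x_1.$$

The fields $X(w)$ include multiples of $\partial_1$ and $\sin x_1\,\partial_2$. Condition (A) holds, and $r=2$. The displacement in $x_2$ always lies in $[0,2T]$. Thus $c=+\infty$ on an open set whose closure meets the graph of the free flow at $x_1=0$. The reachability hypothesis of [14] fails for every pair of positive densities, but Theorems V.1 and V.2 apply.

### C. Sharpness of the Exponent

Let $M$ be a compact quotient of a Carnot group of step $r\ge2$, with its left-invariant horizontal fields, no drift, and uniform $\rho$. Let $\Delta_j$ be the group dilation by $2^{-j}$. Choose $x_*\ne0$ in the top layer. Choose a bump function $\chi$ near $x_*$, with $g_1\chi(x_*)\ne0$, such that the sets $\Delta_j(\operatorname{supp}\chi)$ are disjoint.

For small $\varepsilon$, equation (II.4) on the group has a smooth solution $\phi^\varepsilon$ with initial value $\varepsilon\chi$, supported in $\operatorname{supp}\chi$. Its flow has Jacobian $1+O(\varepsilon)$, and moves $x_*$ by at least $c\varepsilon$ in the first layer. The functions $4^{-j}\phi^\varepsilon\circ\Delta_j^{-1}$ also solve (II.4), and they have disjoint supports. Their sum over large $j$ descends to $M$. Its initial and terminal values satisfy (II.5) by uniform convergence, and the glued flow consists of contact paths.

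This flow is therefore optimal between $\rho$ and a density $(1+O(\varepsilon))\rho$. It fixes the origin. It sends $\Delta_jx_*$, which is at distance $O(2^{-jr})$ from the origin, to distance at least $c\varepsilon2^{-j}$. So Theorem V.1 fails for this system whenever $\alpha>1/r$.

## VII. CONCLUSION

For a strongly accessible control-affine system on a closed manifold, the quadratic transport problem is feasible, uniquely solvable and Hölder regular for data uniformly close to those of a smooth optimal flow. For smooth data in this neighborhood, the optimality system has a classical solution. No hypothesis on abnormal minimizers or on pointwise controllability is needed.

The results are perturbative, and the constant $\delta$ comes from a compactness argument. Finding its dependence on $T$ would quantify small-time controllability of densities. Domains with no-flux boundary conditions and the cost with exponent $p=1$, both of which appear in the computations of [14], are not covered here.

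## REFERENCES

[1] Andrei Agrachev and Paul Lee. Optimal transportation under nonholonomic constraints. *Transactions of the American Mathematical Society*, 361(11):6019–6047, 2009.

[2] Luigi Ambrosio, Nicola Gigli, and Giuseppe Savaré. *Gradient flows in metric spaces and in the space of probability measures*. Birkhäuser, 2008.

[3] Luigi Ambrosio and Séverine Rigot. Optimal mass transportation in the Heisenberg group. *Journal of Functional Analysis*, 208:261–301, 2004.

[4] Davide Barilari and Luca Rizzi. Sub-Riemannian interpolation inequalities. *Inventiones Mathematicae*, 215:977–1038, 2019.

[5] André Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, pages 1–78. Birkhäuser, 1996.

[6] Jean-David Benamou and Yann Brenier. A computational fluid mechanics solution to the Monge-Kantorovich mass transfer problem. *Numerische Mathematik*, 84(3):375–393, 2000.

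[7] Luis Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge-Ampère equation. *Annals of Mathematics*, 131:135–150, 1990.

[8] Sergio Campanato. Proprietà di una famiglia di spazi funzionali. *Annali della Scuola Normale Superiore di Pisa*, 18:137–160, 1964.

[9] Marco Caponigro and Arianna Vicari. Transport maps as flows of control-affine systems. *Journal of Dynamical and Control Systems*, 31(3):23, 2025.

[10] Yongxin Chen, Tryphon Georgiou, and Michele Pavon. Optimal transport over a linear dynamical system. *IEEE Transactions on Automatic Control*, 62(5):2137–2152, 2017.

[11] Guido De Philippis and Alessio Figalli. Partial regularity for optimal transport maps. *Publications Mathématiques de l'IHÉS*, 121:81–112, 2015.

[12] Philippe Delanoë. Gradient rearrangement for diffeomorphisms of a compact manifold. *Differential Geometry and its Applications*, 20:145–165, 2004.

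[13] Karthik Elamvazhuthi. Benamou-Brenier formulation of optimal transport for nonlinear control systems on $\mathbb R^d$. *arXiv:2407.16088*, 2024.

[14] Karthik Elamvazhuthi, Siting Liu, Wuchen Li, and Stanley Osher. Optimal transport of nonlinear control-affine systems. Preprint.

[15] Alessio Figalli and Ludovic Rifford. Mass transportation on sub-Riemannian manifolds. *Geometric and Functional Analysis*, 20(1):124–159, 2010.

[16] Michael Goldman and Felix Otto. A variational proof of partial regularity for optimal transportation maps. *Annales Scientifiques de l'École Normale Supérieure*, 53:1209–1233, 2020.

[17] Bang-Xian Han and Zhuo-Nan Zhu. Stability of optimal transport on sub-Riemannian manifolds. *arXiv:2610.09688*, 2026.

[18] Ahed Hindawi, Jean-Baptiste Pomet, and Ludovic Rifford. Mass transportation with LQ cost functions. *Acta Applicandae Mathematicae*, 113(2):215–229, 2011.

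[19] Lars Hörmander. *The analysis of linear partial differential operators III*. Springer, 1985.

[20] Boris Khesin and Paul Lee. A nonholonomic Moser theorem and optimal transport. *Journal of Symplectic Geometry*, 7:381–414, 2009.

[21] Grégoire Loeper. On the regularity of solutions of optimal transportation problems. *Acta Mathematica*, 202:241–283, 2009.

[22] Markus Mauhart and Peter Michor. Commutators of flows and fields. *Archivum Mathematicum*, 28:229–236, 1992.

[23] Tadashi Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *Journal of the Mathematical Society of Japan*, 18:398–404, 1966.

[24] Alexander Nagel, Elias Stein, and Stephen Wainger. Balls and metrics defined by vector fields I: Basic properties. *Acta Mathematica*, 155:103–147, 1985.

[25] Ovidiu Savin. Small perturbation solutions for elliptic equations. *Communications in Partial Differential Equations*, 32:557–578, 2007.

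[26] Cédric Villani. *Optimal transport: old and new*. Springer, 2009.
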